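# Adaptive Gain Meets Ill-Conditioning: From Dilemma to Trilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient filters such as SGDF replace the fixed coefficient of momentum with a data-dependent, element-wise gain in order to estimate the gradient more accurately. We ask what the optimizer pays for the better estimate. Under Gaussian noise the cost is governed by one number, the *leakage* $\varepsilon$ of the filter. On well-specified quadratics with condition number $\kappa$, the worst-case asymptotic loss of the averaged iterate is exactly $1+\varepsilon(\kappa+1)^2/(4\kappa)$ times that of SGD. Static filters have no leakage, and SGDF has positive leakage. We then determine how much adaptation a small leakage permits. Consider a filter with window $n$ that stays within a factor two of SGD and smooths more than any zero-lag static filter. Its worst-case tracking error must grow like $\sigma^2\log\kappa/n$. We find the sharp constant, uniformly in $n$, and a filter that attains it. A second sharp inequality shows that adapting the lag to the noise level requires a window of order at least $\kappa^{1/3}$.

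## 1. Introduction

Momentum averages past gradients. A longer average removes more noise but falls further behind a moving gradient. Yao et al. [1, 2] present this as a dilemma between bias and variance. They propose to resolve it with a gain that responds to the data, and their optimizer SGDF computes such a gain separately in each coordinate.

This approach judges a filter by the mean squared error of one output. The parameters, however, accumulate the *sum* of the outputs. A static filter only postpones each gradient, so its output sum stays close to its input sum. An adaptive gain can change the total weight that a gradient receives, and the two sums then drift apart like a random walk. We call the rate of this drift the leakage.

Even a small leakage matters when the filter acts element-wise. In a well-specified statistical model, gradient noise is weak in the flat directions of the loss. Leaked noise loses this alignment, and the flat directions amplify it. Bias and variance therefore compete with a third quantity. *How much can a filter adapt while remaining about as efficient as SGD?*

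Our contributions are as follows.

- We compute the exact worst-case inefficiency of every element-wise filter from its leakage and the condition number (Sec. 3.2).
- We determine the sharp leading-order trade-off between variance, worst-case tracking error and leakage, uniformly in the window length (Sec. 4.1). This is the main result.
- We prove a lower bound, with the best constant, on the leakage caused by a noise-dependent lag (Sec. 4.2).
- We show that error feedback removes leakage at the price of a longer memory (Sec. 4.3), and that both published versions of SGDF leak (Sec. 5).

## 2. Related Works

**Filters and Momentum.** Gradient estimation is treated as a filtering problem in [1–4]. Averaged SGD is asymptotically efficient [5], and fixed momentum changes neither its leading small-step behavior [6] nor its averaged covariance (see [7]). In our framework, fixed momentum is a case of zero leakage.

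**Nonlinear Gradient Maps.** Jakovetić et al. [8] compute the asymptotic covariance for memoryless element-wise nonlinearities with independent noise coordinates. Xie [9] uses Hermite expansions to compute the long-run noise added by orthogonalizing a momentum buffer. That technique is classical in signal processing [10], and we use it too. We combine it with Gordin's martingale decomposition [11] and Leonov's observation that vanishing long-run variance forces a telescoping sum [12]. This lets us treat arbitrary filters with fading memory and find the exact worst case over Hessians.

**The Price of Adaptation.** The problem of doing well at one parameter value while limiting the maximum risk goes back to Hodges and Lehmann [13]. Bickel [14] found its logarithmic price, and Brown and Low [15] gave a general change-of-measure inequality. Our matching filter is the limited translation rule of Efron and Morris [16], applied to a slope estimate. Their lower bounds do not cover our problem. Leakage ignores telescoping terms, so a filter with little leakage may be strongly nonlinear and far from optimal at every parameter value. To our knowledge, tracking error has not previously been bounded in terms of this quantity.

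## 3. The Gradient Estimation Trilemma

### 3.1 Bias, Variance and Leakage

The proofs for this section are in Appendices A and B. A *history* is a real sequence $x=(x_0,x_1,\dots)$ of at most polynomial growth, where $x_j$ is the gradient seen $j$ steps ago. Adding a scalar to a sequence means adding it to every entry.

**Definition 3.1.** A *filter* is a real function $F$ of histories such that, for some $L<\infty$ and $0<\rho<1$,

$$|F(x)-F(y)|\le L\sum_{j\ge0}\rho^j|x_j-y_j|,\qquad F(x+h)=F(x)+h,\qquad F(-x)=-F(x).\tag{1}$$

It is *static* if it is linear, and *monotone* if it is nondecreasing in each entry. It has *window* $n$ if it depends only on $x_0,\dots,x_{n-1}$.

Examples include exponential moving averages, moving medians and SGDF. For a time series $g$ and a function $Y$ of histories, write $Y_t[g]=Y(g_t,g_{t-1},\dots)$. As in [1], the noise $\xi$ is i.i.d. $\mathcal N(0,\sigma^2)$.

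**Definition 3.2.** The *bias* and the *tracking error* of $F$ on the drifting input $g_t=vt+\xi_t$ are

$$B(v)=\mathbb E\,(F_t[g]-vt),\qquad R(v)=\mathbb E\,(F_t[g]-vt)^2 .$$

Neither depends on $t$. The *lag* is $\tau=-B'(0)$, and the *leakage* is

$$\varepsilon_F=\lim_{T\to\infty}\frac1{\sigma^2T}\operatorname{Var}\sum_{t=1}^T\big(F_t[\xi]-\xi_t\big).$$

For a static filter $\sum_jw_jx_j$, we have $\tau=\sum_jjw_j$ and $R(v)=\tau^2v^2+\sigma^2\sum_jw_j^2$. This is the dilemma of [1].

**Lemma 3.3.** Put $G(x)=F(x)-x_0$. There are functions $M$ and $u$, each satisfying a Lipschitz bound as in (1), such that for every input

$$G_t=M_t+u_{t-1}-u_t .\tag{2}$$

On pure noise, $M_t$ is a martingale difference with variance $\sigma^2\varepsilon_F$, and its Hermite expansion contains only the degrees $3,5,7,\dots$. In particular, static filters have zero leakage.

Let $\sigma^2\varepsilon_k$ be the variance of the degree-$k$ part of $M$, so that $\sum_k\varepsilon_k=\varepsilon_F$.

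### 3.2 Effect of Leakage on the Optimizer

Let $f(\theta)=\frac12\theta^\top H\theta$ on $\mathbb R^d$, where $H\succ0$ has unit diagonal. Let the gradient noise be i.i.d. $\mathcal N(0,\sigma^2H)$. This is the additive Gaussian model of well-specified least squares with standardized features. Starting from a fixed $\theta_0$, run

$$g_t=H\theta_{t-1}+\xi_t,\qquad \theta_t=\theta_{t-1}-\alpha_tF_t[g],\qquad \alpha_t=\alpha t^{-a},\quad \alpha>0,\ \tfrac12<a<1 .$$

Here $F$ acts element-wise and $g_t=0$ for $t\le0$. With $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_{t-1}$, define the *inefficiency*

$$I(F,H)=\lim_{T\to\infty}\frac{2T\,\mathbb Ef(\bar\theta_T)}{d\sigma^2}.$$

Plain SGD has $I=1$.

**Theorem 3.4 (Exact cost of leakage).** Let $H^{\circ k}$ denote the entrywise power. For every filter,

$$I(F,H)=1+\frac1d\sum_{k=3,5,\dots}\varepsilon_k\operatorname{tr}\big(H^{-1}H^{\circ k}\big).$$

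The supremum over all $d$ and all such $H$ with condition number at most $\kappa$ is

$$I_\kappa(F)=1+\varepsilon_F\,\frac{(\kappa+1)^2}{4\kappa}.\tag{3}$$

At least half of the excess in (3) already occurs in dimension four.

Thus bounded inefficiency over all condition numbers requires zero leakage. For finite windows and for monotone filters, this requirement removes all benefit of adaptation on drifting inputs.

**Theorem 3.5 (Zero leakage fixes the lag).** If $\varepsilon_F=0$, then $B(v)=-\tau v$ for every $v$. If in addition $F$ has window $n$, or is monotone, then a single static filter with the same property has tracking error at most $R(v)$ for every $v$.

At a finite condition number, a leakage of order $1/\kappa$ is affordable. The next section determines what it buys.

## 4. Method

Fix $n\ge2$ and put

$$\bar\jmath=\frac{n-1}2,\qquad S_n=\sum_{j=0}^{n-1}(j-\bar\jmath)^2=\frac{n(n^2-1)}{12},\qquad A_n=\bar\jmath\sqrt{\frac n{S_n}}=\sqrt{\frac{3(n-1)}{n+1}} .$$

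The moving average has variance $\sigma^2/n$. The best zero-lag static filter is the endpoint of the least squares line, with variance $(1+A_n^2)\sigma^2/n$. We aim for a variance between the two, namely $(1+b^2)\sigma^2/n$ with $b<A_n$. Every static filter that achieves this has $\sup_vR(v)=\infty$.

> **Algorithm 1: Filter with a leakage budget.**
>
> **Input:** window $n$, noise level $\sigma$, variance parameter $b$, leakage budget $\varepsilon$.
>
> Set $\lambda=\sqrt{2\log(1/\varepsilon)}$ and $b'=b-\sqrt\varepsilon$. At each step and in each coordinate:
>
> 1. $m_t\leftarrow n^{-1}\sum_{j=0}^{n-1}g_{t-j}$
> 2. $z_t\leftarrow\sigma^{-1}S_n^{-1/2}\sum_{j=0}^{n-1}(\bar\jmath-j)\,g_{t-j}$
> 3. $\hat g_t\leftarrow m_t+\sigma n^{-1/2}\big[A_nz_t-(A_n-b')\operatorname{clip}_{[-\lambda,\lambda]}(z_t)\big]$

The filter is linear until the slope statistic exceeds $\lambda$ in absolute value. Beyond that point it shifts weight toward the zero-lag filter.

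### 4.1 Adapting to the Drift

Define the best achievable worst-case error by

$$W_n(b,\varepsilon)=\inf\Big\{\sup_v\sqrt{nR(v)}/\sigma\ :\ F\text{ has window }n,\ \ R(0)\le(1+b^2)\tfrac{\sigma^2}n,\ \ \varepsilon_F\le\varepsilon\Big\}.$$

The infimum places no bound on the Lipschitz constant of $F$. The proofs for this section are in Appendices C and D.

**Theorem 4.1 (Sharp trilemma).** There are absolute constants $C$ and $\varepsilon_0>0$ such that, for all $n\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\sqrt\varepsilon\le b\le A_n$,

$$(A_n-b)\big(\lambda-3\sqrt{\log\lambda}\big)-C\ \le\ W_n(b,\varepsilon)\ \le\ (A_n-b)\lambda+3,$$

where $\lambda=\sqrt{2\log(1/\varepsilon)}$. Algorithm 1 achieves the upper bound.

By (3), the condition $I_\kappa(F)\le2$ is equivalent to $\varepsilon_F\le4\kappa/(\kappa+1)^2$. This gives the answer to our question.

**Corollary 4.2.** Fix $0<b<A_n$. Among filters with window $n$, $R(0)\le(1+b^2)\sigma^2/n$ and $I_\kappa(F)\le2$,

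$$\inf_F\sup_vR(v)=\big(2+o(1)\big)(A_n-b)^2\,\frac{\sigma^2\log\kappa}{n}\qquad(\kappa\to\infty).$$

The $o(1)$ is uniform in $n$ as long as $A_n-b$ stays bounded away from zero.

The logarithm comes entirely from the efficiency requirement. Without it, Algorithm 1 with $\varepsilon=\min(b^2,\varepsilon_0)$ has worst-case error $O_b(\sigma^2/n)$.

### 4.2 Adapting to the Noise Level

The design goal in [1] is to rely on momentum more when the noise is large and less when it is small. We measure this by the dependence of the lag $\tau(\sigma)$ on the noise level.

**Theorem 4.3 (Cost of a noise-dependent lag).** For every filter with window $n\ge2$ and every $\sigma>0$,

$$\varepsilon_F(\sigma)\ \ge\ \frac{3\,\big(\sigma\tau'(\sigma)\big)^2}{2n(n-1)(2n-1)} .$$

The constant is optimal for every $n$ and $\sigma$.

In particular, $I_\kappa(F)\le2$ forces $n^3\ge\frac3{16}\kappa\,(\sigma\tau'(\sigma))^2$.

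### 4.3 Removing Leakage by Error Feedback

The restrictions on memory or monotonicity cannot simply be dropped. Given a filter $F$ and $0<\eta<1$, store the discarded part of the gradient and release it slowly:

$$q_t=(1-\eta)q_{t-1}+g_t-F_t[g],\qquad F^\eta_t[g]=F_t[g]+\eta\,q_{t-1}.$$

This is a form of error feedback [17], and of Tukey's twicing [18].

**Proposition 4.4.** $F^\eta$ is a filter with zero leakage, so $I(F^\eta,H)=1$ for every $H$. Its tracking error satisfies

$$\sqrt{R^\eta(v)}\le\frac2{2-\eta}\sqrt{R(v)}+\sigma\sqrt{\frac\eta{2-\eta}}\qquad\text{for all }v .$$

The repair uses one extra buffer, which remembers about $1/\eta$ steps.

## 5. Application to SGDF

Apart from its initial bias corrections, SGDF computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad r_t=g_t-m_t,\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)r_t^2,$$

$$K_t=\frac{cs_t}{cs_t+r_t^2+\delta^2},\qquad \hat g_t=m_t+\Gamma(K_t)\,r_t,\qquad c=\frac{1-\beta_1}{1+\beta_1}.$$

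Here $\delta^2\ge0$ is a stabilizer, and $\hat g_t=m_t$ when $r_t=0$. The gain is $\Gamma(K)=2K$ in [1] and $\Gamma(K)=\sqrt K$ in [2].

**Proposition 5.1.** For all $\beta_1,\beta_2\in(0,1)$ and $\sigma>0$, both versions are filters with $\varepsilon_F>0$. Theorem 3.4 holds for them with the bias corrections included. Their worst-case inefficiency therefore grows linearly in $\kappa$.

The proof is in Appendix E. To indicate the scale, take the simplified version of [1] in which $\delta=0$ and $s_t$ is frozen at its mean. At $\beta_1=0.9$ its leakage is about $0.013$. This raises the loss by about 1.3% when $H$ is the identity, and doubles the worst-case loss near $\kappa=300$.

## 6. Limitations and Future Work

Theorem 3.4 is asymptotic and assumes a quadratic loss with additive Gaussian noise. It does not cover the endpoint schedule $\alpha/\sqrt t$, and it makes no claim about generalization in deep networks. Tracking error is measured on prescribed linear trends, and Algorithm 1 uses the value of $\sigma$. Theorems 4.1 and 4.3 assume a finite window. Their sharp analogues for exponential memory remain open, as does the second-order term in Theorem 4.1. We report no experiments.

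## 7. Conclusion

The mean squared error of a gradient filter omits its leakage, which an ill-conditioned problem can multiply by about $\kappa/4$. For a given window, an element-wise filter cannot combine strong smoothing, tracking error bounded independently of $\kappa$, and efficiency comparable to SGD. Keeping the first and the third raises the tracking error to order $\sigma^2\log\kappa/n$, and Algorithm 1 attains the optimal constant.

## References

[1] Z. Yao, R. Yu, G. Chang, Y. Li, Y. Zhang, D. Li. Signal processing meets SGD: From momentum to filter. arXiv:2311.02818.

[2] Z. Yao, R. Yu, G. Chang, Y. Li, Y. Zhang, D. Li. Dynamic momentum recalibration in online gradient learning. arXiv:2603.06120.

[3] J. Vuckovic. Kalman gradient descent: Adaptive variance reduction in stochastic optimization. arXiv preprint, 2018.

[4] X. Yang. Stochastic gradient variance reduction by solving a filtering problem. arXiv:2012.12418.

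[5] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[6] R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

[7] A. Suvorikova, D. Dvinskikh, Y. Dorn, A. Gasnikov. When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

[8] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević, D. Stamenković. Nonlinear gradient mappings and stochastic optimization. arXiv:2204.02593.

[9] X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.

[10] J. H. Van Vleck, D. Middleton. The spectrum of clipped noise. *Proc. IEEE*, 1966.

[11] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 1969.

[12] V. P. Leonov. On the dispersion of time-dependent means of a stationary stochastic process. *Theory Probab. Appl.*, 1961.

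[13] J. L. Hodges, E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 1952.

[14] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

[15] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.

[16] B. Efron, C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.*, 1971.

[17] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[18] J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

[19] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

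---

## A. Leakage Decomposition (Lemma 3.3 and Theorem 3.5 in main paper)

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector.

For a history $\mu$, put $w_j(\mu)=\sigma^{-2}\mathbb E[F(\mu+\xi)\xi_j]$. Gaussian integration by parts gives $w_j(\mu)=\mathbb E\,\partial_jF(\mu+\xi)$, so $|w_j(\mu)|\le L\rho^j$. For every history $y$,

$$\frac{d}{ds}\mathbb EF(\mu+sy+\xi)=\sum_jy_j\,w_j(\mu+sy).\tag{4}$$

This is immediate for finitely supported $y$, and its integrated form passes to the limit by (1). Let $w_j^v$ denote the weights at $\mu=(-vj)_{j\ge0}$, and write $w_j=w_j^0$. Equation (4) and Bessel's inequality give

$$\sum_jw_j^v=1,\qquad\sum_jjw_j^v=-B'(v),\qquad R(v)\ge B(v)^2+\sigma^2\sum_j(w_j^v)^2.\tag{5}$$

**Proof of Lemma 3.3.** Let $\xi'$ be independent noise, and define

$$u(x)=\sum_{k\ge1}\mathbb E\,G(\xi'_k,\dots,\xi'_1,x_0,x_1,\dots),\qquad M(x)=G(x)+u(x)-u(x_1,x_2,\dots).$$

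Oddness gives $\mathbb EG(\xi)=0$. By (1), the $k$-th term is therefore $O\big(\rho^k\sum_j\rho^j(|x_j|+\sigma)\big)$, and its Lipschitz constant is $O(\rho^k)$. Hence $u$ and $M$ are well defined, Lipschitz, odd and square integrable, and (2) holds.

On pure noise, $u_t=\sum_{k\ge1}\mathbb E[G_{t+k}\mid\xi_s,\,s\le t]$, so $M_t$ is a martingale difference. Summing (2) gives $\mathbb EM^2=\sigma^2\varepsilon_F$.

Let $Y$ be a square-integrable function of $(\xi_s)_{s\le0}$ with mean zero given $(\xi_s)_{s<0}$. Then

$$\mathbb E[M_0Y]=\sum_{k\ge0}\mathbb E[G_kY].\tag{6}$$

Taking $Y=\xi_0$ gives $\mathbb E[M_0\xi_0]=\sigma^2(\sum_kw_k-1)=0$. Also $\mathbb E[M_0\xi_s]=0$ for $s<0$. So $M$ has no linear part, and oddness excludes even degrees. If $F$ is static, then $M$ is linear and must vanish. ∎

We record three facts for later use.

- $G(x+h)=G(x)$ for every scalar $h$.
- If $F$ has window $n$, then $M$ has window $n$ and $u$ has window $n-1$.
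- By (4), the function $\varphi(h)=\mathbb Eu(\xi+h)$ satisfies

$$\varphi'(0)=\sum_{k\ge1}\sum_{j\ge k}w_j=\tau.\tag{7}$$

**Proof of Theorem 3.5.** The law of $\xi$ charges every ball in the metric $\sum_j\rho^j|x_j-y_j|$. Since $M$ is continuous, zero leakage implies $M\equiv0$.

Fix $h$ and put $D(x)=u(x+h)-u(x)$. Since $G(x+h)=G(x)$, equation (2) gives $D(x_0,x_1,\dots)=D(x_1,x_2,\dots)$. Prepending more and more zeros to $x$ shows that $D(x)=D(0)$. This constant is additive and continuous in $h$, so (7) identifies it as $\tau h$. Thus, for every input,

$$G_t=u_{t-1}-u_t,\qquad u(x+h)=u(x)+\tau h.\tag{8}$$

For $g_t=vt+\xi_t$, the history at time $t$ has the law of the history at time $t-1$ plus $v$. Hence $B(v)=\mathbb EG_t=-\tau v$. By (5), every $w^v$ has sum $1$ and lag $\tau$, and $R(v)\ge\tau^2v^2+\sigma^2|w^v|^2$.

If $F$ has window $n$, take the static filter whose weights $w^*\in\mathbb R^n$ have the least norm subject to these two constraints.

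If $F$ is monotone, then $w^v\ge0$. By continuity, choose $p,q>0$ so that $w_j^*=(p-qj)_+$ has sum $1$ and lag $\tau$. Then $\langle w^*,w^v\rangle\ge p-q\tau=|w^*|^2$, so again $|w^v|\ge|w^*|$. ∎

## B. Efficiency of the Averaged Iterate (Theorem 3.4 in main paper)

In this appendix, $C$ may depend on everything except $t$ and $T$. Extend the noise to $t\le0$. Evaluate $M_t$ and $u_t$ on the noise, coordinate by coordinate, and put $X_t=\xi_t+M_t$. This is a stationary vector martingale difference sequence.

**Step 1: the closed loop.** Let $\Theta_t=1+\max_{s\le t}\|\theta_s\|_2$, and define $e_t$ by

$$F_t[g]=H\theta_{t-1}+F_t[\xi]+e_t=H\theta_{t-1}+X_t+u_{t-1}-u_t+e_t.\tag{9}$$

By (1), $e_t=F_t[g-H\theta_{t-1}]-F_t[\xi]$. At delay $j<t$, these two inputs differ by $H(\theta_{t-j-1}-\theta_{t-1})$. At delay $j\ge t$, their difference has $L^2$ norm at most $C\Theta_{t-1}$. We also have $\|\theta_s-\theta_{s-1}\|_2\le C\alpha_s\Theta_{s-1}$, and $\alpha_{t-j}\le(1+j)\alpha_t$ for $j<t$. Therefore

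$$\|e_t\|_2\le C\Theta_{t-1}\Big(\alpha_t\sum_j\rho^jj(1+j)+\rho^t\Big)\le C\alpha_t\Theta_{t-1}.\tag{10}$$

Put $\tilde\theta_t=\theta_t-\alpha_tu_t$. Since $\alpha_{t-1}-\alpha_t=O(\alpha_t^2)$,

$$\tilde\theta_t=(\mathrm{Id}-\alpha_tH)\tilde\theta_{t-1}-\alpha_tX_t+\tilde e_t,\qquad\|\tilde e_t\|_2\le C\alpha_t^2\Theta_{t-1}.$$

Chung's lemma [19] states that a nonnegative sequence with $y_t\le(1-p\alpha_t)y_{t-1}+C\alpha_t^2$ for large $t$, where $p>0$, satisfies $y_t=O(\alpha_t)$. Apply it to the variance of the part of $\tilde\theta_t$ driven by $X$. Apply it also to the norm of the remaining part, after factoring out the nondecreasing $\Theta$. This gives

$$\|\theta_t\|_2\le C\sqrt{\alpha_t}+C\alpha_t\Theta_{t-1}.$$

Since $\alpha_t\to0$, the sequence $\Theta_t$ is bounded. Hence $\|\theta_t\|_2=O(t^{-a/2})$ and $\|e_t\|_2=O(t^{-a})$.

Summation by parts shows that $\sum_{t\le T}F_t[g]=\sum_{t\le T}(\theta_{t-1}-\theta_t)/\alpha_t$ has norm $O(T^{a/2})$. The sum of the $e_t$ has norm $O(T^{1-a})$. Both are $o(\sqrt T)$, so summing (9) yields

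$$\Big\|\sqrt T\,H\bar\theta_T+T^{-1/2}\sum_{t\le T}X_t\Big\|_2\to0,\qquad I(F,H)=\frac{\operatorname{tr}(H^{-1}\operatorname{Cov}X_0)}{d\sigma^2}.$$

**Step 2: the covariance.** Mehler's formula [20] applies to two Gaussian sequences formed by i.i.d. pairs with equal variances and correlation $r$. The covariance of the same function evaluated on both is $\sum_{k\ge1}r^kV_k$, where $V_k$ is the variance of its degree-$k$ part. By Lemma 3.3,

$$\operatorname{Cov}X_0=\sigma^2\Big(H+\sum_k\varepsilon_kH^{\circ k}\Big).$$

This proves the first formula of the theorem.

**Step 3: the upper bound.** We follow the usual proof of Kantorovich's inequality. Let $p\le q$ be the extreme eigenvalues of $H$, so that $pqH^{-1}\preceq(p+q)\mathrm{Id}-H$. The matrix $H^{\circ k}$ is positive semidefinite by Schur's product theorem, and it has trace $d$. For odd $k$, $\operatorname{tr}(HH^{\circ k})=\sum_{i,j}H_{ij}^{k+1}\ge d$. Hence

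$$\frac1d\operatorname{tr}(H^{-1}H^{\circ k})\le\frac{p+q-1}{pq}\le\frac{(p+q)^2}{4pq}\le\frac{(\kappa+1)^2}{4\kappa}.$$

**Step 4: sharpness.** Let $N$ be a power of two, and let $U$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. Set $d=2N$ and

$$P=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad\gamma=\frac{\kappa-1}{\kappa+1},\qquad H=\mathrm{Id}+\gamma P .$$

Since $P^2=\mathrm{Id}$, the condition number of $H$ is $\kappa$, and $H^{-1}=(\mathrm{Id}-\gamma P)/(1-\gamma^2)$. For odd $k\ge3$, we have $H^{\circ k}=\mathrm{Id}+\gamma^kN^{-(k-1)/2}P$. Therefore

$$\frac1d\operatorname{tr}(H^{-1}H^{\circ k})=\frac{1-\gamma^{k+1}N^{-(k-1)/2}}{1-\gamma^2}\ge\Big(1-\frac1N\Big)\frac{(\kappa+1)^2}{4\kappa}.$$

Letting $N\to\infty$ proves (3), and $N=2$ gives the claim for dimension four. ∎

## C. The Sharp Trilemma (Theorem 4.1 in main paper)

By rescaling, take $\sigma=1$. We choose $\varepsilon_0$ so that $\lambda$ exceeds a sufficiently large absolute constant. Note that $\varepsilon=e^{-\lambda^2/2}$ and $A_n^2<3$.

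### C.1 Upper Bound

Algorithm 1 satisfies (1). Put $\operatorname{soft}(z)=z-\operatorname{clip}_{[-\lambda,\lambda]}(z)$. For a standard normal $Z$ and $\lambda\ge3$,

$$\mathbb E\operatorname{soft}(Z)^2\le\frac{2\varepsilon}{\sqrt{2\pi}}\int_0^\infty y^2e^{-\lambda y}\,dy\le\frac\varepsilon6 .$$

The output can be written as

$$\hat g_t=m_t+n^{-1/2}b'z_t+n^{-1/2}(A_n-b')\operatorname{soft}(z_t).$$

The first two terms form a static filter, which contributes nothing to the leakage. On pure noise, the last term has variance at most $\varepsilon/(2n)$, and its values at least $n$ steps apart are independent. Hence $\varepsilon_F\le(2n-1)\varepsilon/(2n)\le\varepsilon$.

Since $m_t$ and $z_t$ are independent,

$$nR(0)\le1+\big(b'+A_n\sqrt{\varepsilon/6}\big)^2\le1+b^2 .$$

At slope $v$, write $z_t=v\sqrt{S_n}+Z$ and $m_t=vt-v\bar\jmath+Z'/\sqrt n$, where $Z$ and $Z'$ are independent standard normals. Then

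$$\sqrt n(\hat g_t-vt)=Z'+A_nZ-(A_n-b')\operatorname{clip}_{[-\lambda,\lambda]}(z_t).$$

Its $L^2$ norm is at most $2+(A_n-b)\lambda+\lambda\sqrt\varepsilon\le(A_n-b)\lambda+3$. ∎

### C.2 Lower Bound

Let $F$ be any filter allowed in the definition of $W_n(b,\varepsilon)$, and put $\lambda'=\lambda-3\sqrt{\log\lambda}$. We show that both identities in (8) hold approximately, with high probability, for signals of norm up to about $\lambda'$. Working in probability avoids any need to bound $M$ or $u$ on rare events.

**Lemma C.1.** Let $\mathcal T$ be an interval of at most $n$ times. Let $\mu$ be a deterministic signal whose norm is at most $\lambda'$ on the times read by $(M_t)_{t\in\mathcal T}$. Then

$$\mathbb P\Big(\Big|\sum_{t\in\mathcal T}M_t[\mu+\xi]\Big|>\sqrt n\,\lambda^{-2}\Big)\le\lambda^{-3}.$$

*Proof.* Restrict $\mu$ to those times. For $\mu=0$, the sum has second moment at most $n\varepsilon$. By Chebyshev's inequality, the event then has probability at most $\varepsilon\lambda^4=e^{-y^2/2}$, where $y=\sqrt{\lambda^2-8\log\lambda}$. For large $\lambda$, we have $y-\lambda'\ge\sqrt{6\log\lambda}$.

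The likelihood ratio of $\mu+\xi$ to $\xi$ has $L^q$ norm $e^{(q-1)|\mu|^2/2}$. For $\mu\ne0$, Hölder's inequality with $q=y/|\mu|$ bounds the probability by $e^{-(y-|\mu|)^2/2}\le\lambda^{-3}$. ∎

**Lemma C.2.** Let $|h|\le n^{-1/2}$, and let $\mu$ have norm at most $\lambda'-2$ on the times read by $u_t$. Then

$$\mathbb P\Big(\big|u_t[\mu+h+\xi]-u_t[\mu+\xi]-\tau h\big|>3\sqrt n\,\lambda^{-2}\Big)\le3\lambda^{-3}.$$

*Proof.* Put $D_s[x]=u_s[x+h]-u_s[x]$ and $\mathcal T=\{t-n+2,\dots,t\}$. Subtract (2) at $x$ from (2) at $x+h$, and sum over $\mathcal T$. The terms in $G$ cancel, leaving

$$D_t[x]-D_{t-n+1}[x]=\sum_{s\in\mathcal T}M_s[x+h]-\sum_{s\in\mathcal T}M_s[x].\tag{11}$$

Here $D_t$ reads only $\mathcal T$, and $D_{t-n+1}$ reads only earlier times. The whole identity reads fewer than $2n$ times, on which the constant signal $h$ has norm at most $\sqrt2$.

We may set $\mu=0$ outside $\mathcal T$. Apply Lemma C.1 to both sums in (11), with $x=\mu+\xi$. Outside an event of probability $2\lambda^{-3}$,

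$$\big|D_t[\mu+\xi]-D_{t-n+1}[\xi]\big|\le2\sqrt n\,\lambda^{-2}.\tag{12}$$

It remains to control $D$ on pure noise. Hölder's inequality gives $\|Y(\nu+\xi)\|_{4/3}\le e^{3|\nu|^2/4}\|Y(\xi)\|_2$ for any function $Y$ and shift $\nu$. By (11), the i.i.d. variables $D=D_t[\xi]$ and $D'=D_{t-n+1}[\xi]$ therefore satisfy

$$\|D-D'\|_{4/3}\le(e^{3/2}+1)\sqrt{n\varepsilon}\le6\sqrt{n\varepsilon}.$$

Jensen's inequality gives $\mathbb E|D-\mathbb ED|\le6\sqrt{n\varepsilon}$.

Next, differentiate the Gaussian density in the definition of $\varphi$. Since $D'$ is independent of the noise on $\mathcal T$,

$$|\varphi'(h)-\varphi'(0)|=\Big|\mathbb E\Big[(D-D')\sum_{s\in\mathcal T}\xi_s\Big]\Big|\le6\sqrt{n\varepsilon}\cdot3^{1/4}\sqrt n\le8n\sqrt\varepsilon .$$

This holds for all $|h|\le n^{-1/2}$. Integrating and using (7) gives $|\mathbb ED-\tau h|\le8\sqrt{n\varepsilon}$. Hence $\mathbb E|D'-\tau h|\le14\sqrt{n\varepsilon}$.

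By Markov's inequality, the event $|D'-\tau h|>\sqrt n\,\lambda^{-2}$ has probability at most $14\lambda^2\sqrt\varepsilon\le\lambda^{-3}$. Together with (12), this proves the lemma. ∎

**Proof of the lower bound.**

*Step 1: smoothing forces lag.* Project $(w_j)_{j<n}$ onto the orthogonal vectors $(1)_j$ and $(j-\bar\jmath)_j$. By (5), $R(0)\ge1/n+(\tau-\bar\jmath)^2/S_n$. The constraint on $R(0)$ gives

$$\tau\sqrt{n/S_n}\ge A_n-b\ge0.\tag{13}$$

*Step 2: cut a drifting input into short blocks.* Take $g_t=vt+\xi_t$ with $v=(\lambda'-6)/\sqrt{S_n}$. Put

$$\ell=\lceil n/\lambda\rceil\le n,\qquad N=\lceil n/\ell\rceil\le2\lambda,\qquad T=N\ell\ge n .$$

Block $k$ is $\mathcal T_k=\{(k-1)\ell+1,\dots,k\ell\}$. Its outputs read $n+\ell-1$ consecutive times. Let $c_k$ be the midpoint of those times, and put $\mu^k_t=v(t-c_k)$. Then $\mu^k=\mu^{k+1}+\ell v$. On those times, $\mu^k$ has norm

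$$v\sqrt{S_{n+\ell-1}}\le(\lambda'-6)\Big(1+\frac{\ell-1}{n-1}\Big)^{3/2}\le(\lambda'-6)\Big(1+\frac2\lambda\Big)^{3/2}\le\lambda'-2.\tag{14}$$

For $0\le k\le N$, put $U_k=u_{k\ell}[\mu^{k+1}+\xi]$. Each $U_k$ is the same function of the $n-1$ noise values ending at time $k\ell$. Since $T\ge n$, the variables $U_0$ and $U_N$ are i.i.d. So $\Delta=U_0-U_N$ is symmetric.

*Step 3: sum the blocks.* We have $G_t[g]=G_t[\mu^k+\xi]$, because the two inputs differ by a constant. By (2),

$$\sum_{t\in\mathcal T_k}G_t[g]=\sum_{t\in\mathcal T_k}M_t[\mu^k+\xi]+U_{k-1}-U_k-\Big(u_{k\ell}[\mu^{k+1}+\ell v+\xi]-u_{k\ell}[\mu^{k+1}+\xi]\Big).$$

By (14), Lemma C.1 applies to the sum of the $M_t$.

Split the last bracket into $J=\lceil4\lambda\rceil$ increments of height $h=\ell v/J$. Since $\sqrt{n/S_n}\le4/n$, we have $h\le n^{-1/2}$. The times read by $u_{k\ell}$ lie within those read by block $k$, and also within those read by block $k+1$. On these times, (14) bounds both $\mu^k$ and $\mu^{k+1}$, and hence every convex combination of them. So Lemma C.2 applies to each increment.

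Now sum over $k$, and note that $N+3NJ\le32\lambda^2$. Outside an event of probability at most $32/\lambda$,

$$\Big|\sum_{t=1}^TG_t[g]-(\Delta-\tau vT)\Big|\le32\sqrt n.\tag{15}$$

*Step 4: pass to the tracking error.* Let $Q=\tau vT\ge0$ and $Y=\min(|\Delta-Q|,2Q)$. For every real $y$,

$$\min(|y-Q|,2Q)^2+\min(|y+Q|,2Q)^2\ge2Q^2 .$$

The symmetry of $\Delta$ thus gives $\mathbb EY^2\ge Q^2$. The exceptional event in (15) contributes at most $128Q^2/\lambda$ to this expectation. Since $G_t[g]=(F_t[g]-vt)-\xi_t$, it follows that

$$\Big(1-\frac{128}\lambda\Big)Q\le\Big\|\sum_{t=1}^TG_t[g]\Big\|_2+32\sqrt n\le T\sqrt{R(v)}+\sqrt T+32\sqrt n .$$

Multiply by $\sqrt n/T$, and use $T\ge n$ and (13):

$$\sqrt{nR(v)}\ge\Big(1-\frac{128}\lambda\Big)(A_n-b)(\lambda'-6)-33\ge(A_n-b)\lambda'-C.\qquad∎$$

## D. Noise-Dependent Lag and Error Feedback (Sections 4.2 and 4.3 in main paper)

**Proof of Theorem 4.3.** Write the history as $\sigma Z$, and put

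$$E_{ij}=\mathbb E\big[\partial_jF(\sigma Z)(Z_i^2-1)\big],\qquad0\le i,j<n .$$

Differentiating the Gaussian density in $\sigma$ gives $\sigma\tau'(\sigma)=\sum_{i,j}jE_{ij}$. Since $\sum_j\partial_jF=1$ almost everywhere, each row of $E$ sums to zero. Hence

$$\sigma\tau'(\sigma)=\sum_{i,j}(j-i)E_{ij}=\sum_{0<|\ell|<n}\ell\,a_\ell,\qquad a_\ell=\sum_{j-i=\ell}E_{ij}.$$

For $i\ne j$, integration by parts gives $\sigma E_{ij}=\mathbb E[G\,Z_j(Z_i^2-1)]$. For $\ell>0$, equation (6) then yields

$$\sigma a_\ell=\mathbb E[M\,Z_\ell(Z_0^2-1)],\qquad\sigma a_{-\ell}=\mathbb E[M\,Z_0(Z_\ell^2-1)].$$

These $2(n-1)$ polynomials are orthogonal, and each has second moment $2$. By Bessel's inequality, $\sum_{\ell\ne0}a_\ell^2\le2\varepsilon_F$. Put $V=\sum_{\ell=1}^{n-1}\ell^2=n(n-1)(2n-1)/6$. The Cauchy–Schwarz inequality gives $(\sigma\tau')^2\le4V\varepsilon_F$, which is the stated bound.

For sharpness, consider

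$$F(x)=x_0+\sum_{\ell=1}^{n-1}\ell\,(x_\ell-x_0)^3 .$$

Its lag is $6V\sigma^2$, so $\sigma\tau'=12V\sigma^2$. With $p(y)=y^3+3\sigma^2y$,

$$(x_\ell-x_0)^3=p(x_\ell)-p(x_0)+3\big[x_\ell(x_0^2-\sigma^2)-x_0(x_\ell^2-\sigma^2)\big].$$

The terms in $p$ telescope in time. The brackets are mutually orthogonal martingale differences, each with variance $4\sigma^6$. Thus $\varepsilon_F=36V\sigma^4$, and equality holds.

This polynomial is not Lipschitz. Clipping each difference $x_\ell-x_0$ at a growing symmetric threshold gives filters that converge to it in Gaussian $L^2$. For a fixed window, both $\varepsilon_F$ and $\tau'(\sigma)$ are continuous in that norm. So the constant cannot be improved. ∎

**Proof of Proposition 4.4.** The buffer is $q_t=-\sum_{j\ge0}(1-\eta)^jG_{t-j}$. It is odd, is unchanged by adding a constant to the input, and has geometrically fading memory. Hence $F^\eta$ satisfies (1). Since $F_t^\eta[g]-g_t=q_{t-1}-q_t$, its leakage is zero.

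On a drifting input, the error $y_t=F_t[g]-vt$ is stationary. The new error is $(1-\mathcal Q)y+\mathcal Q\xi$, where $\mathcal Q$ has transfer function $\eta z/(1-(1-\eta)z)$. On $|z|=1$,

$$|1-\mathcal Q(z)|^2=\frac{|1-z|^2}{\eta^2+(1-\eta)|1-z|^2}\le\frac4{(2-\eta)^2}.$$

Also $\|\mathcal Q\xi\|_2^2=\sigma^2\eta/(2-\eta)$. The triangle inequality finishes the proof. ∎

## E. Leakage of SGDF (Section 5 in main paper)

**Proof of Proposition 5.1.** Put $a_t=\sqrt{cs_t}$. In the two versions, the correction $\Gamma(K)r$ equals

$$\frac{2a^2r}{a^2+r^2+\delta^2}\qquad\text{or}\qquad\frac{ar}{\sqrt{a^2+r^2+\delta^2}} .$$

Both are positively homogeneous of degree one in $(a,r,\delta)$ and smooth away from the origin, so both are Lipschitz. The quantity $a_t$ is a weighted Euclidean norm of past values of $r$. A perturbation of the input therefore changes it by at most $\sum_j\beta_2^{j/2}|\Delta r_{t-j}|$. This gives the Lipschitz bound in (1) for any $\rho\in(\max(\beta_1,\sqrt{\beta_2}),1)$. The other two conditions in (1) are immediate.

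The bias corrections multiply $m_t$ and $a_t$ by $1+O(\rho^t)$. They add a term of norm $O(\rho^t\Theta_{t-1})$ to $e_t$, so (10) and the rest of Appendix B still hold.

Suppose now that $\varepsilon_F=0$, so that (8) holds. Take an input that vanishes for $t\le0$ and has $r_1=1$, $r_2=y\in\{0,1\}$, and $r_t=0$ afterwards. Such an input is produced by

$$m_t=m_{t-1}+\frac{1-\beta_1}{\beta_1}r_t,\qquad g_t=m_t+r_t .$$

It is eventually equal to $(1+y)(1-\beta_1)/\beta_1$. Summing (8) over $t\ge1$ gives

$$\big(\Gamma(K_1)-1\big)+y\big(\Gamma(K_2)-1\big)=-\tau(1+y)\frac{1-\beta_1}{\beta_1}.$$

Comparing the two values of $y$ shows that $K_2=K_1$ when $y=1$. But in that case $r_2=r_1$ and $s_2=(1+\beta_2)s_1>s_1$, so $K_2>K_1$. This is a contradiction. ∎

**The frozen variant.** On pure noise, $r_t$ has variance $2\beta_1^2\sigma^2/(1+\beta_1)$. Its correlation at delay $j\ge1$ is $-(1-\beta_1)\beta_1^{j-1}/2$. Let $\psi_k$ be the orthonormal Hermite coefficients of $\psi(z)=2cz/(c+z^2)$. Summing Mehler's formula over all delays gives

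$$\varepsilon_F=\frac{2\beta_1^2}{1+\beta_1}\sum_{k=3,5,\dots}\psi_k^2\left(1-\frac{2\big((1-\beta_1)/2\big)^k}{1-\beta_1^k}\right).$$

At $\beta_1=0.9$, every bracket lies in $[0.999,1]$, and $\sum_{k\ge3}\psi_k^2=\mathbb E\psi(Z)^2-(\mathbb EZ\psi(Z))^2\approx0.0149$. Hence $\varepsilon_F\approx0.013$.
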